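\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{\bf Sharp conditions for the geometric ergodicity of proximal MALA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the proximal Metropolis-adjusted Langevin algorithm (P-MALA) is geometrically ergodic. For every log-concave target, dimension and step size, this happens if and only if the acceptance probability is bounded away from zero. The spectral gap then satisfies a dimension-free lower bound that is optimal up to a logarithmic factor. A pointwise inequality for the acceptance ratio makes the criterion easy to check. It holds at all step sizes when the potential is the sum of a smooth and a Lipschitz function, and for all one-dimensional targets, where we find the gap up to universal constants. In higher dimensions log-concavity is not enough, and we locate exact thresholds. For $\pi(x)\propto\exp(-\|x\|_\nu^\beta)$ the chain is geometrically ergodic precisely when $\nu\ge\min(\beta,4-2\beta)$. For strongly log-concave targets, at most cubic growth of the potential suffices, and the exponent three cannot be increased. We deduce explicit rates for total-variation deconvolution and nuclear-norm denoising.
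\end{abstract}

\section{Introduction}
Many posterior distributions in imaging and sparse regression are log-concave but not differentiable. To simulate from them, \citet{Pereyra} introduced P-MALA, which replaces the gradient step of the Metropolis-adjusted Langevin algorithm (MALA) by a proximal step. His main convergence result (Theorem 3.3) states that P-MALA is geometrically ergodic if its acceptance region ``converges inwards'' in the sense of \citet{RTa}. It is applied (Corollary 3.2) to one-dimensional targets with tails $\exp(-\gamma|x|^\beta)$, at every step size. Inward convergence is hard to check in more than one dimension and provides no rate. The dependence of the rate on the dimension was left as an open problem.

Later work on P-MALA includes optimal scaling results at stationarity \citep{Pillai,Crucinio}. \citet{Shukla} noticed a gap in the proof of the ergodicity theorem, and closed it by keeping inward convergence and adding a contraction hypothesis. More is known for related samplers. \citet{Andrieu} bound the spectral gap of random walk Metropolis at every step size, and \citet{Power} bounds its acceptance probability for steep potentials. \citet{LiuTong} obtain gaps for non-smooth targets; their result for subgradient MALA requires strong log-concavity and a small step. \citet{Dobson} prove geometric ergodicity of an adjusted implicit midpoint scheme, at every step size, for convex $\mathcal C^2$ potentials with a radially symmetric leading term. To our knowledge, no necessary and sufficient condition, general rate, or log-concave counterexample has been published for P-MALA.

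In this paper we provide all three. Let $\delta$ be the step size, $\alpha_*$ the infimum of the acceptance probability, and $\psi$ the Cheeger constant of the target. Our main results are as follows.
\begin{enumerate}
\item For every log-concave target, P-MALA is geometrically ergodic if and only if $\alpha_*>0$, and (Theorem \ref{th:main})
\[
\frac{\alpha_*}{3000}\min\Big\{1,\frac{\delta\psi^2}{\log(4/\alpha_*)}\Big\}\le\Gap\le\alpha_* .
\]
\item The acceptance ratio is bounded below in terms of two Bregman divergences (Theorem \ref{th:acc}). This gives explicit bounds on $\alpha_*$ at all step sizes. For one-dimensional targets with variance $\sigma^2$, the gap is of exact order $\min(\delta/\sigma^2,\sigma/\sqrt\delta)$ (Theorem \ref{th:1d}).
\item The one-dimensional result for tails $\exp(-\gamma|x|^\beta)$ extends to all norms on $\R^n$, $n\ge2$, exactly when $\beta=1$ or $\beta\ge3/2$ (Theorem \ref{th:norm}). For $n\ge 3$ we also find the exact growth exponent up to which a convex perturbation of $\|x\|^\beta$ preserves geometric ergodicity (Theorem \ref{th:pert}).
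\end{enumerate}

Section \ref{s:def} sets the notation and recalls the algorithm. Section \ref{s:main} contains the results and their proofs. Section \ref{s:app} treats two imaging models, and Section \ref{s:con} lists what remains open.

\section{Definitions and notations}\label{s:def}
\subsection{Convex analysis}
Throughout, the target is a probability density on $\R^n$ of the form
\begin{equation}\label{pi}
\pi(x)=\exp\{-U(x)\}/\kappa,
\end{equation}
where $U:\R^n\to(-\infty,\infty]$ is convex and lower semicontinuous. Its domain $D=\{U<\infty\}$ has non-empty interior, and $U(x)\to\infty$ as $\|x\|\to\infty$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\nu$ for the $\ell_\nu$ norm, and $Z$ for a standard Gaussian vector. Except in Section \ref{ss:tails}, $c$ and $C$ denote positive universal constants whose values may change.

\begin{defn}\textbf{Proximity mapping.}
Fix $\delta>0$ and put $\lambda=\delta/2$. Define
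\[
Tx=\argmin_{u\in\R^n}\ U(u)+\|u-x\|^2/(2\lambda).
\]
\end{defn}
We use three standard properties \citep{BC}. First, $p=Tx$ if and only if $(x-p)/\lambda\in\partial U(p)$. Second, $T$ and $I-T$ are monotone and $1$-Lipschitz. Third, $T$ fixes the minimisers of $U$.

\begin{defn}\textbf{Bregman divergence at the proximal point.}
For $x\in\R^n$, let $p=Tx$ and $a=(x-p)/\lambda$, and set
\[
B_x(z)=U(z)-U(p)-\ip{a}{z-p}.
\]
The function $B_x$ is convex and non-negative, and $B_x(p)=0$.
\end{defn}

\begin{defn}\textbf{Cheeger constant.}
Let $\psi$ be the largest number such that all disjoint Borel sets $S_1,S_2$ satisfy
\begin{equation}\label{iso}
1-\pi(S_1)-\pi(S_2)\ge\psi\,\operatorname{dist}(S_1,S_2)\min\{\pi(S_1),\pi(S_2)\}.
\end{equation}
\end{defn}
Every log-concave density has $\psi>0$, and $\psi\ge c/\sigma$ if $n=1$ and $\pi$ has variance $\sigma^2$ \citep{Bobkov}. If $U$ is $m$-strongly convex, then $\psi\ge c\sqrt m$ \citep{BL}. The recently proved Kannan--Lov\'asz--Simonovits conjecture \citep[see][]{BKL} gives
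\begin{equation}\label{kls}
\psi^2\ge c/\|\operatorname{Cov}(\pi)\|_{\rm op}
\end{equation}
in general. We use \eqref{kls} only in examples.

\subsection{Proximal Langevin Markov chain Monte Carlo}
Let $q(x,\cdot)$ be the density of $\mathcal N(Tx,\delta I_n)$. From $x\in D$, P-MALA proposes $y\sim q(x,\cdot)$ and accepts it with probability $\min\{1,r(x,y)\}$, where
\[
r(x,y)=\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}.
\]
We write
\[
k(x,y)=q(x,y)\min\{1,r(x,y)\},\qquad \alpha(x)=\int k(x,y)\,\dd y,\qquad \alpha_*=\inf_{x\in D}\alpha(x).
\]
The transition kernel $P$ moves according to the sub-probability density $k(x,\cdot)$ and otherwise stays at $x$. It is $\pi$-reversible. Its absolute spectral gap is $\Gap=1-\|P\|_{L^2_0(\pi)}$, where $L_0^2(\pi)$ is the space of centred square-integrable functions. The chain is \emph{geometrically ergodic} if there is $\varrho<1$ such that $\|P^m(x,\cdot)-\pi\|_{\rm TV}=O(\varrho^m)$ for $\pi$-almost every $x$.

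The number $\alpha_*$ is also the $\pi$-essential infimum of $\alpha$. Indeed, by dominated convergence, $\alpha(x_j)\to\alpha(x)$ whenever $x_j\to x\in D$ and $U(x_j)\to U(x)$. Hence $\alpha$ is continuous on the interior of $D$, and along each segment joining an interior point to a point of $D$.

\section{Convergence of proximal MCMC}\label{s:main}
\subsection{Spectral gap and geometric ergodicity}

\begin{theo}\label{th:main}
Suppose that \eqref{pi} holds and let $\delta>0$. Then P-MALA is geometrically ergodic if and only if $\alpha_*>0$. Moreover,
\begin{equation}\label{gap}
\frac{\alpha_*}{3000}\min\Big\{1,\frac{\delta\psi^2}{\log(4/\alpha_*)}\Big\}\le\Gap\le\alpha_*,
\end{equation}
where the left side is zero if $\alpha_*=0$. For all $x\in D$ and $m\ge1$,
\begin{equation}\label{tv}
\|P^m(x,\cdot)-\pi\|_{\rm TV}\le\big[1+m\{\delta^{n/2}\pi(x)\}^{-1/2}\big](1-\Gap)^{m-1}.
\end{equation}
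\end{theo}

The necessity of $\alpha_*>0$ is classical \citep{RTb}, and the upper bound is standard. The lower bound combines isoperimetry with an overlap estimate, a strategy developed by \citet{Lovasz}, \citet{Dwivedi} and \citet{Andrieu}, among others. Lemma 19 of \citet{Andrieu} gives overlap at low acceptance rates when the proposal is reversible. For random walk Metropolis it leads to a bound of order $\alpha_*^4\delta\psi^2$. The P-MALA proposal is not reversible in general, and the argument of \citet{LiuTong} for MALA needs acceptance above $1/2$. The next lemma requires neither property.

\begin{lemm}\label{le:overlap}
Suppose that $\alpha_*>0$, and let $\rho=[\delta/\{8\log(4/\alpha_*)\}]^{1/2}$. If $x,x'\in D$ and $\|x-x'\|\le\rho$, then
\[
\int\min\{k(x,y),k(x',y)\}\,\dd y\ge\alpha_*/4.
\]
\end{lemm}
\begin{proof}
Put $\bar p=(Tx+Tx')/2$ and $s=\|x-x'\|/\sqrt\delta$, and define
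\begin{align*}
\phi(y)&=\log\frac{q(x',y)}{q(x,y)}=\frac{\ip{Tx'-Tx}{y-\bar p}}{\delta},\\
\chi(y)&=\log\frac{\pi(x)q(y,x')}{\pi(x')q(y,x)}=U(x')-U(x)+\frac{\ip{x'-x}{Ty-(x+x')/2}}{\delta}.
\end{align*}
Both functions are $(s/\sqrt\delta)$-Lipschitz, because $T$ is $1$-Lipschitz. Also
\begin{equation}\label{dom}
k(x',y)=\min\Big\{q(x,y)e^{\phi(y)},\frac{\pi(y)q(y,x)}{\pi(x)}e^{\chi(y)}\Big\}\ge k(x,y)\,e^{\min\{\phi(y),\chi(y)\}}.
\end{equation}
We have $\E\phi(\bar p+\sqrt\delta Z)=0$. Exchanging $x$ and $x'$ preserves $\bar p$ and changes the sign of $\chi$, so we may assume that $\E\chi(\bar p+\sqrt\delta Z)\ge0$. Since $\|Tx-\bar p\|\le s\sqrt\delta/2$, both $\phi$ and $\chi$ then have mean at least $-s^2/2$ under $q(x,\cdot)$.

Let $t=\{2\log(4/\alpha_*)\}^{1/2}$. By Gaussian concentration for Lipschitz functions, the set on which $\min(\phi,\chi)<-s^2/2-st$ has $q(x,\cdot)$-measure at most $2e^{-t^2/2}=\alpha_*/2$. As $k\le q$, its complement has $k(x,\cdot)$-measure at least $\alpha_*/2$. Finally, $s\le1/(2t)$ and $t^2\ge2\log4$ give $s^2/2+st<\log2$. The claim follows from \eqref{dom}.
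\end{proof}

Passing through the conductance would square the overlap. We avoid this with a Poincar\'e inequality for pointwise gradients in the sense of \citet{Hajlasz}, taken at a single scale. Here $\|\cdot\|_\pi$ and $\ip{\cdot}{\cdot}_\pi$ refer to $L^2(\pi)$.

\begin{lemm}\label{le:poinc}
Let $f,h\in L^2(\pi)$ with $h\ge0$, and let $\rho>0$. Suppose that $|f(x)-f(x')|\le h(x)+h(x')$ for all $x,x'$ in a set of full measure with $\|x-x'\|\le\rho$. Then
\[
\operatorname{Var}_\pi(f)^{1/2}\le\tfrac92K\|h\|_\pi,\qquad K=1+1/(\rho\psi).
\]
\end{lemm}
\begin{proof}
We work within the set of full measure, and subtract a constant so that $0$ is a median of $f$. For $t>0$, the sets $S_1=\{f-h>t\}$ and $S_2=\{f+h<t\}$ are at distance at least $\rho$. The complement of their union is $S_3=\{|f-t|\le h\}$. Since $\pi(f\le t)\ge\pi(f>t)$, both $\pi(S_1)$ and $\pi(S_2)$ are at least $\pi(f>t)-\pi(S_3)$. Thus \eqref{iso} gives
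\[
\pi(f>t)\le K\pi(|f-t|\le h).
\]
The same holds for $-f$. Multiplying by $2t$ and integrating, we get
\[
\|f\|_\pi^2\le K\,\E_\pi\int_{f-h}^{f+h}2|t|\,\dd t\le K\,\E_\pi(4|f|h+2h^2)\le4K\|f\|_\pi\|h\|_\pi+2K\|h\|_\pi^2 .
\]
Hence $\|f\|_\pi\le(2K+\sqrt{4K^2+2K})\|h\|_\pi\le\frac92K\|h\|_\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Suppose that $\alpha_*>0$ and take $\rho$ from Lemma \ref{le:overlap}. Fix $f\in L_0^2(\pi)$ and a sign, and set
\[
\Gamma(x)=\int\{f(x)\pm f(y)\}^2k(x,y)\,\dd y,\qquad\text{so that}\qquad \E_\pi\Gamma\le2\ip{f}{(I\pm P)f}_\pi.
\]
For $\|x-x'\|\le\rho$, write $f(x)-f(x')=\{f(x)\pm f(y)\}-\{f(x')\pm f(y)\}$. Take $L^2$ norms with respect to $\min\{k(x,y),k(x',y)\}\,\dd y$. Lemma \ref{le:overlap} yields
\[
(\alpha_*/4)^{1/2}\,|f(x)-f(x')|\le\Gamma(x)^{1/2}+\Gamma(x')^{1/2}.
\]
Lemma \ref{le:poinc}, with $h=2(\Gamma/\alpha_*)^{1/2}$, now gives
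\[
\|f\|_\pi^2\le162K^2\alpha_*^{-1}\ip{f}{(I\pm P)f}_\pi,\qquad K^2\le18\max\Big\{1,\frac{\log(4/\alpha_*)}{\delta\psi^2}\Big\}.
\]
This holds for both signs and $P$ is self-adjoint, so the lower bound in \eqref{gap} follows.

For the upper bound, choose $S\subset\{\alpha<\alpha_*+\epsilon\}$ of small positive measure. Testing with $\mathbf 1_S-\pi(S)$ gives $\Gap\cdot\{1-\pi(S)\}\le\alpha_*+\epsilon$. Let $\pi(S)$ and $\epsilon$ tend to zero.

To prove \eqref{tv}, let $u=k(x,\cdot)/\pi$. Then $\E_\pi u=\alpha(x)\le1$ and $u(y)\le q(y,x)/\pi(x)$, so $\|u-\alpha(x)\|_\pi^2\le\{\delta^{n/2}\pi(x)\}^{-1}$. Conditioning on the time of the first acceptance shows that, for every Borel set $S$,
\[
P^m(x,S)-\pi(S)=\{1-\alpha(x)\}^m\{\mathbf 1_S(x)-\pi(S)\}+\sum_{j=0}^{m-1}\{1-\alpha(x)\}^j\int_SP^{m-1-j}\{u-\alpha(x)\}\,\dd\pi .
\]
Since $\alpha(x)\ge\Gap$, this implies \eqref{tv}, and hence geometric ergodicity when $\alpha_*>0$. Conversely, $\|P^m(x,\cdot)-\pi\|_{\rm TV}\ge P^m(x,\{x\})\ge\{1-\alpha(x)\}^m$. Geometric ergodicity at rate $\varrho$ therefore forces $\alpha_*\ge1-\varrho$.
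\end{proof}

Apart from the logarithm and the constant, the lower bound in \eqref{gap} cannot be improved. Let $\pi$ be uniform on $[0,\epsilon]\times[0,\ell]$, with $\epsilon\le1\le\ell$ and $\delta=1$. Then $\alpha_*\asymp\epsilon$ and $\psi\asymp1/\ell$. The test function $x_2$ gives $\Gap\le C\epsilon/\ell^2\le C\alpha_*\delta\psi^2$.

Theorem \ref{th:main} contains Theorem 3.3 of \citet{Pereyra}, without the extra hypothesis of \citet{Shukla}. In that theorem $U$ is finite. The assumption is that the symmetric difference of $\{y:r(x,y)\ge1\}$ and $\{y:\|y\|\le\|x\|\}$ has $q(x,\cdot)$-measure tending to zero as $\|x\|\to\infty$. The subgradient inequality gives $\|x\|^2-\|Tx\|^2\ge2\lambda\{U(Tx)-U(0)\}$, so $\|Tx\|\le\|x\|$ for all large $x$. The assumption then implies $\liminf_{\|x\|\to\infty}\alpha(x)\ge1/2$. Since $\alpha$ is continuous and positive, $\alpha_*>0$.

Inward convergence is far from necessary. It already fails for $U(x)=|x|$, where $r(x,y)=1$ for all $x,y>\lambda$.

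\subsection{The acceptance probability}
We now bound $r$ by quantities that depend only on how far $U$ is from being affine.

\begin{theo}\label{th:acc}
Suppose that \eqref{pi} holds. For all $\delta>0$ and $x,y\in D$,
\begin{equation}\label{lower}
\log r(x,y)\ge B_x(x)-\tfrac32B_x(y).
\end{equation}
Moreover, let $a=(x-Tx)/\lambda$, $b=(y-Ty)/\lambda$, $d=a-b$ and $w=y-Tx$. Then
\begin{align}
\log r(x,y)&=B_x(x)-B_x(y)+\lambda\ip ad-\tfrac\lambda4\|d\|^2-\tfrac12\ip dw\label{ident}\\
&\le B_x(x)-B_x(y)+\lambda\ip ad+\|w\|^2/(4\lambda).\label{upper}
\end{align}
\end{theo}
\begin{proof}
Let $p=Tx$. Since $x-Ty=\lambda(a+b)-w$, we have
\begin{equation}\label{raw}
\log r(x,y)=U(x)-U(y)-\frac{\|\lambda(a+b)-w\|^2-\|w\|^2}{4\lambda}.
\end{equation}
Substituting $U(x)-U(y)=B_x(x)-B_x(y)+\lambda\|a\|^2-\ip aw$ and $a+b=2a-d$ gives \eqref{ident}. Completing the square in its last two terms gives \eqref{upper}.

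Let $z=p+w/2$ be the midpoint of $p$ and $y$. Then $z-Ty=\lambda(a-d)-w/2$, so \eqref{ident} can be written as
\[
\log r(x,y)=B_x(x)-B_x(y)+\ip{d}{z-Ty}+\tfrac{3\lambda}4\|d\|^2 .
\]
The vector $-d=b-a$ is a subgradient of $B_x$ at $Ty$. Hence
\[
\ip d{z-Ty}\ge B_x(Ty)-B_x(z)\ge-B_x(z)\ge-\tfrac12B_x(y),
\]
where the last step uses convexity and $B_x(p)=0$. This proves \eqref{lower}.
\end{proof}

\begin{coro}\label{co:omega}
Suppose that \eqref{pi} holds with $U$ finite, and that
\[
\omega(\delta)=\sup_{p\in\R^n}\{\E\,U(p+\sqrt\delta Z)-U(p)\}<\infty .
\]
Then $\alpha_*\ge e^{-3\omega(\delta)/2}$ and
\begin{equation}\label{omega}
\Gap\ge\frac{e^{-3\omega(\delta)/2}}{4500}\min\Big\{1,\frac{\delta\psi^2}{1+\omega(\delta)}\Big\}.
\end{equation}
In particular, let $U=U_1+U_2$, where $\nabla U_1$ is $L$-Lipschitz and $U_2$ is $M$-Lipschitz. Then P-MALA is geometrically ergodic for every $\delta>0$, and $\delta=1/\{n(L+M^2)\}$ gives
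\begin{equation}\label{comp}
\Gap\ge c\min\Big\{1,\frac{\psi^2}{n(L+M^2)}\Big\}.
\end{equation}
\end{coro}
\begin{proof}
By \eqref{lower} and Jensen's inequality,
\[
\alpha(x)\ge\E\exp\{-\tfrac32B_x(Tx+\sqrt\delta Z)\}\ge e^{-3\omega(\delta)/2}.
\]
The left side of \eqref{gap} increases with $\alpha_*$, and $\log4\le3/2$, so \eqref{omega} follows. In the composite case, $\omega(\delta)\le Ln\delta/2+M\sqrt{n\delta}$.
\end{proof}

For comparison, \citet[Theorem 4.6]{LiuTong} obtain a gap of order $\min\{m^2/(nL^2),m/(nM^2)\}$ for subgradient MALA when $U$ is $m$-strongly convex. In that case \eqref{comp} is linear in $m/L$, like their bound for random walk Metropolis. Corollary \ref{co:omega} needs neither strong convexity nor a small step.

The power of $n$ in \eqref{comp} is optimal for P-MALA. For $U(x)=\|x\|$ and $n\ge2$,
\[
c\,n^{-2}\le\sup_{\delta>0}\Gap\le C\,n^{-2}\log^2n .
\]
The lower bound follows from \eqref{comp} and \eqref{kls}, since $\operatorname{Cov}(\pi)=(n+1)I_n$. Testing with the $n$ coordinate functions gives $\Gap\le(\lambda^2+n\delta)/(2n^2)$. This proves the upper bound when $n\delta\le64\log^2n$. For larger $\delta$, note that $\|Ty\|=(\|y\|-\lambda)_+$, so $\log r(0,y)\le-\|y\|/2$. Hence
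\[
\Gap\le\alpha(0)\le\Pr(\|Z\|\le\sqrt n/2)+e^{-\sqrt{n\delta}/4}\le Cn^{-2}.
\]

\subsection{One-dimensional targets}
In one dimension no hypothesis beyond log-concavity is needed, and Theorem \ref{th:main} gives the exact order of the gap.

\begin{theo}\label{th:1d}
Suppose that \eqref{pi} holds with $n=1$, and let $\sigma^2$ be the variance of $\pi$. For every $\delta>0$,
\[
c\min\Big\{\frac{\delta}{\sigma^2},\frac{\sigma}{\sqrt\delta}\Big\}\le\Gap\le4\min\Big\{\frac{\delta}{\sigma^2},\frac{\sigma}{\sqrt\delta}\Big\}.
\]
\end{theo}
\begin{proof}
Normalise so that $\min U=U(0)=0$, and let $J=\{U\le1\}$. By convexity, $\{U\le t\}\subset tJ$ for $t\ge1$, so $\kappa\le|J|\int_0^\infty e^{-t}\max(1,t)\,\dd t\le2|J|$. A log-concave density is bounded by $1/\sigma$ \citep[Lemma 5.5]{LV}. Hence $\kappa\ge\sigma$ and $|J|\ge\sigma/2$.

Put $\ell=\min(\sigma/4,\sqrt\delta)$. We claim that $\alpha_*\ge c\ell/\sqrt\delta$. By reflection it suffices to consider $x\ge0$, for which $0\le p=Tx\le x$. We use the notation of Theorem \ref{th:acc}.

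Suppose first that $p\ge\ell$, and let $y\in[p-\ell,p]$. By monotonicity, $0\le b\le a$ and $Ty\le y$. The function $z\mapsto U(z)-bz$ is non-decreasing to the right of $Ty$, so $B_x(y)\le d|w|$. Since $0\le d\le a$ and $w\le0$, \eqref{ident} gives
\[
\log r(x,y)\ge\tfrac{3\lambda}4d^2-\tfrac12d|w|\ge-\frac{w^2}{12\lambda}\ge-\frac16 .
\]

Suppose next that $p<\ell$. One of $[0,\ell]$ and $[-\ell,0]$ lies in $J$; let $y$ belong to that interval. Then $w^2\le4\ell^2\le8\lambda$. The subgradient inequality gives $U(x)\ge\lambda a^2$ and $1\ge U(y)\ge\lambda b^2$. By \eqref{raw},
\[
\log r(x,y)\ge\lambda a^2-1-\frac{3(\lambda^2a^2+\lambda^2b^2+w^2)}{4\lambda}\ge-8 .
\]

In both cases $k(x,\cdot)\ge c/\sqrt\delta$ on an interval of length $\ell$, which proves the claim. With $u=\sqrt\delta/\sigma$, we now have $\alpha_*\ge c\min(1,1/u)$ and $\delta\psi^2\ge cu^2$. Since $u^2/(1+\log u)\ge1$ for $u\ge1$, \eqref{gap} gives $\Gap\ge c\min(u^2,1/u)$.

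For the upper bound, note that $Tx$ lies between $0$ and $x$. Thus $|y-x|\le2|y-Tx|$ whenever $|y|\ge|x|$. Testing with the identity function, and using the symmetry of $\pi(x)k(x,y)$, we get
\[
\sigma^2\Gap\le\iint_{|y|\ge|x|}(y-x)^2\pi(x)k(x,y)\,\dd x\,\dd y\le4\delta .
\]
Finally, $q\le1/(2\sqrt\delta)$, so $\Gap\le\E_\pi\alpha\le\{\int\pi(x)^{1/2}\dd x\}^2/(2\sqrt\delta)$. The Cauchy--Schwarz inequality with weight $1+(x-\E_\pi x)^2/\sigma^2$ bounds the squared integral by $8\sigma$.
\end{proof}

\begin{coro}
Suppose that \eqref{pi} holds, and that $\pi$ is a product of one-dimensional densities or has bounded support. Then P-MALA is geometrically ergodic for every $\delta>0$.
\end{coro}
\begin{proof}
For a product, $q$ and $r$ factorise, and $\min(1,\prod_ir_i)\ge\prod_i\min(1,r_i)$. So $\alpha_*>0$ by Theorem \ref{th:1d}. If $D$ is bounded, then $q$ is bounded below on $D\times D$. Hence $k(x,y)$ is bounded below for $x\in D$ and $y\in\{U\le\min U+1\}$, a set of positive volume.
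\end{proof}

\subsection{Exponential tails in higher dimensions}\label{ss:tails}
We now study two multivariate versions of the tails $\exp(-\gamma|x|^\beta)$. The factor $\gamma$ can be removed by rescaling. Inequality \eqref{lower} describes a competition: the curvature of $U$ along the proximal step favours acceptance, while kinks near the proximal point penalise the noise. The size of the first effect is governed by the exponent
\[
\tau=\tau(\beta)=\begin{cases}0,&1\le\beta\le4/3,\\ 3\beta-4,&4/3\le\beta\le2,\\ \beta(\beta-1),&\beta\ge2.\end{cases}
\]
For $\beta>1$, we have $\beta-1\le\tau$ exactly when $\beta\ge3/2$. In this section, constants may depend on $U$, $n$ and $\delta$.

For $\beta>1$ and $p\ne0$, let $\Delta_\beta(p,v)=\|p+v\|^\beta-\|p\|^\beta-\beta\|p\|^{\beta-2}\ip pv$. Then
\begin{equation}\label{power}
\Delta_\beta(p,v)\asymp(\|p\|+\|v\|)^{\beta-2}\|v\|^2 .
\end{equation}
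Indeed, by scaling and rotation we may fix a unit vector $p$. The ratio of the two sides is continuous and positive for $v\neq0$. It stays between positive constants as $v\to0$ and as $\|v\|\to\infty$.

The right side of \eqref{power} increases with $\|v\|$. So, for $\|p\|\asymp R$ with $R$ large,
\begin{equation}\label{gain}
\begin{aligned}
\|v\|\ge cR^{\beta-1}\quad&\Longrightarrow\quad1+\Delta_\beta(p,v)\ge c'R^\tau,\\
\|v\|=O(R^{\beta-1})\quad&\Longrightarrow\quad\Delta_\beta(p,v)=O(R^\tau).
\end{aligned}
\end{equation}

\begin{lemm}\label{le:pos}
Suppose that \eqref{pi} holds with $U$ finite. Suppose that, whenever $R=\|Tx\|$ is large enough,
\begin{equation}\label{two}
1+B_x(x)\ge cR^\tau\qquad\text{and}\qquad\sup_{\|w\|\le1}B_x(Tx+w)\le CR^\tau .
\end{equation}
Then P-MALA is geometrically ergodic.
\end{lemm}
\begin{proof}
The supremum in \eqref{two} is bounded when $R$ is bounded, because $U$ is locally Lipschitz. Hence there is $K\ge1$ such that it is at most $K\{1+B_x(x)\}$ for all $x$. By convexity, $B_x(Tx+w)\le\frac23\{1+B_x(x)\}$ for $\|w\|\le2/(3K)$. For these $w$, \eqref{lower} gives $\log r(x,Tx+w)\ge-1$. Thus $\alpha_*>0$, and Theorem \ref{th:main} applies.
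\end{proof}

In the other direction, suppose that there are points $x_j$ such that $r(x_j,Tx_j+w)\to0$ for almost every $w$. Then $\alpha(x_j)\to0$ by dominated convergence, and the chain is not geometrically ergodic. In such arguments $w$ is fixed, and constants may also depend on it.

\begin{lemm}\label{le:neg}
Let $n\ge2$ and $U(x)=\gamma\|x\|^\beta+\|x\|_\nu^\theta$, where $\gamma\ge0$, $\nu\ge1$ and $1<\theta\le\beta<2$. If $\theta-\nu>\tau(\beta)$, then P-MALA is not geometrically ergodic for any $\delta>0$.
\end{lemm}
\begin{proof}
Let $p=(R,0,\dots,0)$ with $R\to\infty$. The vector $a=(a_1,0,\dots,0)$, where $a_1=\gamma\beta R^{\beta-1}+\theta R^{\theta-1}$, belongs to $\partial U(p)$. Hence $x=p+\lambda a$ satisfies $Tx=p$. Fix $w$ with $w_2\ne0$ and put $y=p+w$. Then $\|Ty-p\|\le\|y-x\|=O(R^{\beta-1})$.

At every $z$ with $\|z-p\|=O(R^{\beta-1})$, the first partial derivative of $U$ exists and equals
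\[
\gamma\beta\|z\|^{\beta-2}z_1+\theta\|z\|_\nu^{\theta-\nu}z_1^{\nu-1}=a_1\{1+O(R^{\beta-2})\}=a_1+O(R^{2\beta-3}).
\]
Integrating from $p$ to $x$ gives $B_x(x)=O(R^{3\beta-4})$. Taking $z=Ty$ gives $\ip ad=O(R^{3\beta-4})$. On the other hand, convexity of $\|\cdot\|^\beta$ and of $t\mapsto t^\theta$ gives
\[
B_x(y)\ge\theta R^{\theta-1}(\|y\|_\nu-R-w_1)\ge\{1+o(1)\}\,\frac\theta\nu\,|w_2|^\nu R^{\theta-\nu}.
\]
Since $\theta-\nu>\max(0,3\beta-4)$, inequality \eqref{upper} shows that $r(x,y)\to0$.
\end{proof}

\begin{theo}\label{th:norm}
Let $n\ge2$ and $\beta\ge1$.
\begin{enumerate}
\item[(i)] Let $U=N^\beta$, where $N$ is any norm. If $\beta=1$ or $\beta\ge3/2$, then P-MALA is geometrically ergodic for every $\delta>0$.
\item[(ii)] Let $U(x)=\|x\|_\nu^\beta$ with $1\le\nu<\infty$. If $\nu\ge\min(\beta,4-2\beta)$, then P-MALA is geometrically ergodic for every $\delta>0$. Otherwise it is geometrically ergodic for no $\delta>0$.
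\end{enumerate}
In particular, for each $1<\beta<3/2$ the conclusion of (i) fails for the $\ell_1$ norm.
\end{theo}
\begin{proof}
The case $\beta=1$ is covered by Corollary \ref{co:omega}, so let $\beta>1$. We first check the first half of \eqref{two} for an arbitrary norm $N$. Let $p=Tx$, with $R=\|p\|$ large. Then $a=\beta N(p)^{\beta-1}\xi$ for some $\xi\in\partial N(p)$. This $\xi$ has dual norm one, so $\|\xi\|\asymp1$. We have $N(x)\ge N(p)+t$, where $t=\lambda\ip\xi a\asymp R^{\beta-1}$. Therefore
\[
B_x(x)\ge\{N(p)+t\}^\beta-N(p)^\beta-\beta N(p)^{\beta-1}t,
\]
and \eqref{gain}, in dimension one, gives $1+B_x(x)\ge cR^\tau$.

On the ball of radius $2R$, $U$ is Lipschitz with constant $O(R^{\beta-1})$. If $\beta\ge3/2$ this is $O(R^\tau)$, and Lemma \ref{le:pos} proves (i).

For (ii) it remains to consider $1<\beta<3/2$. Here $\nu\ge\min(\beta,4-2\beta)$ is equivalent to $\beta-\nu\le\tau$. If this fails, apply Lemma \ref{le:neg} with $\gamma=0$ and $\theta=\beta$. If it holds, then $\nu>1$, and we check the second half of \eqref{two}.

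For $\nu\ge2$, $U$ is $\mathcal C^2$ away from the origin, with Hessian $O(R^{\beta-2})=O(1)$ by homogeneity. For $1<\nu<2$, the function $S(z)=\sum_i|z_i|^\nu$ has a H\"older continuous gradient. So, for $\|w\|\le1$,
\[
S(p+w)-S(p)=\ip{\nabla S(p)}w+O(1)=O(R^{\nu-1}).
\]
Expanding $U=S^{\beta/\nu}$ around $S(p)\asymp R^\nu$ gives $B_x(p+w)=O(R^{\beta-\nu})+O(R^{\beta-2})=O(R^\tau)$.
\end{proof}

The next result covers a radial prior combined with an arbitrary log-concave likelihood, subject only to a growth bound.

\begin{theo}\label{th:pert}
Let $\beta>1$ and $U(x)=\|x\|^\beta+V(x)$, where $V$ is convex and $0\le V(x)\le C(1+\|x\|)^\theta$.
\begin{enumerate}
\item[(i)] If $\theta\le1+\tau(\beta)$, then P-MALA is geometrically ergodic for every $\delta>0$.
\item[(ii)] If $\theta>1+\tau(\beta)$ and $n\ge3$, there is such a $V$ for which P-MALA is geometrically ergodic for no $\delta>0$.
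\end{enumerate}
\end{theo}
\begin{proof}
(i) Let $p=Tx$, with $R=\|p\|$ large. The function $B_x$ is the sum of $\Delta_\beta(p,\cdot-p)$ and a non-negative Bregman divergence of $V$. Since $\ip ap\ge U(p)-U(0)\ge R^\beta-U(0)$, we have $\|x-p\|=\lambda\|a\|\ge cR^{\beta-1}$. Thus \eqref{gain} gives the first half of \eqref{two}.

By convexity and the growth bound, $V$ is Lipschitz with constant $O(R^\tau)$ on the ball of radius $2R$. For $\|w\|\le1$, \eqref{power} then gives $B_x(p+w)=O(R^{\beta-2})+O(R^\tau)=O(R^\tau)$. Lemma \ref{le:pos} applies.

(ii) If $\beta<3/2$, take $V(x)=\|x\|_1^{\min(\theta,\beta)}$ and apply Lemma \ref{le:neg}. Now let $\beta\ge3/2$, so that $\beta\le1+\tau<\theta$. We construct a sequence of increasingly sharp wedges whose edges are almost parallel to the proximal step.

\emph{Construction.} Choose $\eta\in(0,1)$ with $(1-\eta)(\theta-1)>\tau$. For radii $R_j\ge1$, put
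\[
\epsilon_j=R_j^{-\eta},\qquad s_j=(\epsilon_jR_j)^{\theta-1},\qquad t_j=\sum_{i<j}s_i\epsilon_i .
\]
Choose the radii recursively so that $R_{j+1}\ge2R_j$, $s_{j+1}\ge2s_j$ and $t_j\le\log R_j$. Let $v=(1,-2,0,\dots,0)$, and define
\[
W_j(z)=s_j\big\{|z_3|+\epsilon_j(\ip vz-R_j)\big\}_+,\qquad W=\sum_jW_j,\qquad V(z)=|z_1+z_2|^\beta+W(z).
\]
Each $W_j$ is convex, and $W_j(z)\le3s_j\|z\|$. If $W_j(z)>0$, then $\epsilon_jR_j<3\|z\|$, so $s_j\le(3\|z\|)^{\theta-1}$. The sum is therefore locally finite, and $W(z)\le2(3\|z\|)^\theta$. Thus $V$ is admissible, and it does not depend on $\delta$. Write $U=F+W$, where $F(z)=\|z\|^\beta+|z_1+z_2|^\beta$.

\emph{The states.} Let $R=R_j$ and $p=(R,0,\dots,0)$, with $j\to\infty$. The gradient $\nabla F(p)=\beta R^{\beta-1}(2,1,0,\dots,0)$ is orthogonal to $v$, and $W$ is constant along this direction. At $p$, the function $W_i$ has subgradient $s_i\epsilon_iv$ if $i<j$, and subgradient $0$ if $i\ge j$. Hence
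\[
a=\nabla F(p)+t_jv\in\partial U(p),
\]
and $x=p+\lambda a$ satisfies $Tx=p$. Fix $w$ with $w_3\ne0$ and put $y=p+w$. As $T$ and $I-T$ are $1$-Lipschitz, the quantities $\|x-p\|$, $\|Ty-p\|$ and $\|d\|$ are all $O(R^{\beta-1})$. We estimate the first three terms of \eqref{upper}, noting that $R^\tau\log R=o(s_j)$.

\emph{The term $B_x(x)$.} By \eqref{gain}, each of the two summands of $F$ contributes $O(R^\tau)$. We have $x_3=0$ and $\ip vx=R+5\lambda t_j\in[R_j,R_{j+1})$ for large $j$. So every $W_i$ with $i\ne j$ agrees on the segment $[p,x]$ with its chosen tangent at $p$, and contributes nothing. The contribution of $W_j$ is $5\lambda s_j\epsilon_jt_j$. Hence $B_x(x)=o(s_j)$.

\emph{The term $\ip ad$.} All subgradients of $W$ are orthogonal to $\nabla F(p)$, so
\[
\ip ad=\ip{\nabla F(p)}{\nabla F(p)-\nabla F(Ty)}+t_j\ip vd .
\]
The last term is $O(R^{\beta-1}\log R)=O(R^\tau\log R)$. If $\beta<2$, then $\|Ty-p\|=o(R)$, and the Hessian of $F$ is $O(R^{\beta-2})$ between $p$ and $Ty$. The first term is then $O(R^{3\beta-4})$. If $\beta\ge2$, then $T0=0$ gives $\|Ty\|\le\|y\|=O(R)$, and the first term is $O(R^{2\beta-2})$. In both cases it is $O(R^\tau)$. Hence $\ip ad=o(s_j)$.

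\emph{The term $B_x(y)$.} Keeping only the contribution of $W_j$ gives
\[
B_x(y)\ge W_j(y)\ge s_j(|w_3|-3\epsilon_j\|w\|).
\]
By \eqref{upper}, $\log r(x,y)\le-s_j\{|w_3|-o(1)\}\to-\infty$, which completes the proof.
\end{proof}

Since $1+\tau(2)=3$, Theorem \ref{th:pert} has the following consequence, after translating the mode to the origin and rescaling.

\begin{coro}
If $U$ is strongly convex and $U(x)\le C(1+\|x\|)^3$, then P-MALA is geometrically ergodic for every $\delta>0$. For $n\ge3$, this is false with any larger exponent in place of $3$.
\end{coro}

\section{Applications}\label{s:app}
We apply the results to the two models simulated by \citet{Pereyra}, with the proximity mapping evaluated exactly. Here $y$ denotes the data, $\sigma^2$ the noise variance and $\mu>0$ the regularisation parameter.

\subsection{Image deconvolution with a total-variation prior}
Let $U(x)=\|y-Hx\|^2/(2\sigma^2)+\mu\|\nabla_dx\|_1$, where $\nabla_dx$ lists the at most $2n$ differences between neighbouring pixels. Assume that $H$ does not annihilate constant images, so that the posterior is proper. If $H$ is singular, then $U$ is not strongly convex. Moreover, $\|x-Tx\|$ is then bounded on the kernel of $H$. So the hypothesis of \citet{Shukla}, that $\|Tx\|/\|x\|$ is asymptotically below one, fails.

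Corollary \ref{co:omega} applies whether or not $H$ is singular. By the triangle inequality,
\[
\omega(\delta)\le\delta\|H\|_F^2/(2\sigma^2)+3\mu n\sqrt\delta,
\]
where $\|H\|_F$ is the Frobenius norm. Thus P-MALA is geometrically ergodic for every $\delta>0$. For $\delta=(\|H\|_F^2/\sigma^2+\mu^2n^2)^{-1}$, \eqref{omega} and \eqref{kls} give $\Gap\ge c\min\{1,\delta/\|\operatorname{Cov}(\pi)\|_{\rm op}\}$.

\subsection{Low-rank matrix denoising}
Let $U(x)=\|y-x\|^2/(2\sigma^2)+\mu\|x\|_*$ on $n_1\times n_2$ matrices, where $\|\cdot\|_*$ is the nuclear norm. Put $n=n_1n_2$ and $n_0=\min(n_1,n_2)$. Corollary \ref{co:omega} applies with $L=\sigma^{-2}$, $M=\mu\sqrt{n_0}$ and $\psi\ge c/\sigma$. The chain is again geometrically ergodic for every $\delta>0$. For $\delta=\sigma^2/\{n(1+\mu^2\sigma^2n_0)\}$,
\[
\Gap\ge\frac{c}{n(1+\mu^2\sigma^2n_0)},
\]
uniformly in the data. In both models, \eqref{tv} converts the gap into a bound from any starting point.

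\section{Conclusion}\label{s:con}
For log-concave targets, the only obstruction to the geometric ergodicity of P-MALA is a sequence of states whose acceptance probabilities tend to zero. This cannot happen in one dimension, for products, on bounded supports, or for smooth-plus-Lipschitz potentials. It can happen when kinks sharpen too quickly in the tails, even under strong log-concavity. Theorems \ref{th:norm} and \ref{th:pert} give the exact thresholds for two natural families.

Some questions remain. We do not know whether the logarithm in \eqref{gap} is needed. We also do not know the threshold in Theorem \ref{th:pert} when $n=2$ and $\beta\ge3/2$. The proof of Theorem \ref{th:main} uses only that $T$ is $1$-Lipschitz, so it covers non-expansive approximations of the proximity mapping, but our acceptance bounds concern the exact mapping. Finally, the spectral gap is a worst-case quantity. Our results do not exclude faster mixing from a warm start, or by samplers that use stronger oracles \citep{LiuChewi}.

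\begin{thebibliography}{99}\small
\bibitem[Andrieu et al.(2024)]{Andrieu} Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34. arXiv:2211.08959.
\bibitem[Bakry and Ledoux(1996)]{BL} Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 259--281.
\bibitem[Bauschke and Combettes(2011)]{BC} Bauschke, H. H. and Combettes, P. L. (2011). \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer.
\bibitem[Bizeul et al.(2026)]{BKL} Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem[Bobkov(1999)]{Bobkov} Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27, 1903--1921.
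\bibitem[Crucinio et al.(2023)]{Crucinio} Crucinio, F. R., Durmus, A., Jim\'enez, P. and Roberts, G. O. (2023). Optimal scaling results for Moreau--Yosida Metropolis-adjusted Langevin algorithms. arXiv:2301.02446.
\bibitem[Dobson et al.(2026)]{Dobson} Dobson, P., Harrison, A., Klatzer, T., Roberts, G. O., Sanz-Serna, J. M. and Zygalakis, K. C. (2026). Metropolis adjusted implicit midpoint Langevin algorithm: a fully implicit ergodic MCMC method. arXiv:2611.40727.
\bibitem[Dwivedi et al.(2019)]{Dwivedi} Dwivedi, R., Chen, Y., Wainwright, M. J. and Yu, B. (2019). Log-concave sampling: Metropolis--Hastings algorithms are fast. \emph{J. Mach. Learn. Res.} 20. arXiv:1801.02309.
\bibitem[Haj{\l}asz(1996)]{Hajlasz} Haj{\l}asz, P. (1996). Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.} 5, 403--415.
\bibitem[Liu and Chewi(2026)]{LiuChewi} Liu, L. and Chewi, S. (2026). A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.
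\bibitem[Liu and Tong(2026)]{LiuTong} Liu, S. and Tong, X. T. (2026). Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.
\bibitem[Lov\'asz(1999)]{Lovasz} Lov\'asz, L. (1999). Hit-and-run mixes fast. \emph{Math. Program.} 86, 443--461.
\bibitem[Lov\'asz and Vempala(2007)]{LV} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\bibitem[Pereyra(2016)]{Pereyra} Pereyra, M. (2016). Proximal Markov chain Monte Carlo algorithms. \emph{Stat. Comput.} 26, 745--760. arXiv:1306.0187.
\bibitem[Pillai(2022)]{Pillai} Pillai, N. S. (2022). Optimal scaling for the proximal Langevin algorithm in high dimensions. arXiv:2204.10793.
\bibitem[Power(2026)]{Power} Power, S. (2026). Robustness of random-walk Metropolis for steep potentials. arXiv:2608.20279.
\bibitem[Roberts and Tweedie(1996a)]{RTa} Roberts, G. O. and Tweedie, R. L. (1996a). Exponential convergence of Langevin distributions and their discrete approximations. \emph{Bernoulli} 2, 341--363.
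\bibitem[Roberts and Tweedie(1996b)]{RTb} Roberts, G. O. and Tweedie, R. L. (1996b). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika} 83, 95--110.
\bibitem[Shukla et al.(2025)]{Shukla} Shukla, A., Vats, D. and Chi, E. C. (2025). MCMC importance sampling via Moreau--Yosida envelopes. arXiv:2501.02228.
\end{thebibliography}

\end{document}
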